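\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Stochastic Localization Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling by stochastic localization rests on one theorem: a Brownian motion with a random drift $x\sim\mu$ is the unique solution of the stochastic differential equation whose drift is the posterior mean of $x$. If $\mu$ only has a finite second moment, this equation can be singular at time zero, and uniqueness is the hard part of the theorem.

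This note does three things.
$(i)$~It proves uniqueness in law with no change of measure and no It\^o formula, by restarting the equation at a positive time and reading the prior from the slope of the path at infinity.
$(ii)$~It deduces pathwise uniqueness from one application of the Cauchy--Schwarz inequality.
$(iii)$~It shows that, with a few more lines, the moment assumption can be dropped.
\end{abstract}

\section{Introduction}

\subsection{Sampling by localization}

Let $\mu$ be a probability measure on $\R^n$ from which we wish to draw a sample. Take $x\sim\mu$ and an independent standard Brownian motion $W$, and form the \emph{observation process}
\begin{align}\label{eq:obs}
Y_t=tx+W_t\,,\qquad t\ge0\,.
\end{align}
We write $\sP_\mu$ for its law on path space and call $\mu$ its \emph{prior}. Since $W_t/t\to0$ almost surely, the \emph{slope} $\lim_{t\to\infty}Y_t/t$ equals $x$. Any method that generates a path with law $\sP_\mu$ therefore samples from $\mu$.

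By Bayes' formula, the law of $x$ given $Y_t=y$ is
\begin{align}\label{eq:tilt}
\mu_{y,t}(\de x):=\frac{e^{\ip{y}{x}-t|x|^2/2}}{Z(y,t)}\,\mu(\de x)\,,\qquad
Z(y,t):=\int e^{\ip{y}{x}-t|x|^2/2}\,\mu(\de x)\,.
\end{align}
Denote its mean and second moment by
\begin{align*}
m(y;t):=\int x\,\mu_{y,t}(\de x)\,,\qquad q(y;t):=\int|x|^2\,\mu_{y,t}(\de x)\,.
\end{align*}
Because of the Gaussian factor, both are finite and smooth on $\R^n\times(0,\infty)$, whatever $\mu$ is. The random measures $\mu_{Y_t,t}$ form the isotropic version of Eldan's stochastic localization \cite{Eld13}. The sampler of \cite{EMS22,Mon23} integrates the equation
\begin{align}\label{eq:sde}
\de Y_t=m(Y_t;t)\,\de t+\de B_t\,,\qquad Y_0=0\,.
\end{align}

\subsection{The theorem}

A \emph{solution} of \eqref{eq:sde} is a pair $(Y,B)$ of continuous processes, adapted to a filtration in which $B$ is a standard Brownian motion, such that $Y_0=0$ and
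\begin{align*}
Y_t-Y_s=\int_s^t m(Y_u;u)\,\de u+B_t-B_s\qquad\text{for all }0<s\le t\,.
\end{align*}
We impose no integrability of the drift at time zero, which makes the uniqueness statements stronger.

The next result is Proposition~1.1 of Montanari \cite{Mon23}, on which the equivalence between diffusions and stochastic localization in that paper is based. We prove it in both senses of the word `unique.'

\begin{theorem}\label{thm:main}
Suppose that $\int|x|^2\mu(\de x)<\infty$.
\begin{enumerate}
\item[$(a)$] For the observation process \eqref{eq:obs}, the integral in $B_t:=Y_t-\int_0^tm(Y_u;u)\,\de u$ converges absolutely, and $(Y,B)$ is a solution of \eqref{eq:sde}.
\item[$(b)$] For every solution $(Y,B)$, the law of $Y$ is $\sP_\mu$.
\item[$(c)$] Two solutions with the same $B$ are almost surely equal. Every solution is strong: for each $T$, the path $(Y_t)_{t\le T}$ is almost surely a measurable function of $(B_t)_{t\le T}$.
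\end{enumerate}
\end{theorem}

The Lipschitz theory of differential equations does not cover this statement, even locally. Let $n=1$, and let $\mu$ be Student's law with three degrees of freedom. For $y>0$, convexity of $\log Z(\,\cdot\,,t)$ and monotone convergence give
\begin{align*}
y\,m(y;t)\ge\log Z(y,t)-\log Z(0,t)\longrightarrow\infty\qquad\text{as }t\downarrow0\,.
\end{align*}
So the drift is unbounded in every neighborhood of the starting point $(0,0)$.

Our proof of $(b)$ never estimates the drift near this point. A solution restarted at time $\varepsilon>0$ is an observation process for \emph{some} prior. That prior is the law of the slope, so it does not depend on $\varepsilon$, and Fatou's lemma identifies it as $\mu$.

Section~\ref{sec:lit} compares this argument with earlier ones, and Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. The remaining parts are complements. Section~\ref{sec:moments} removes the moment assumption, and Section~\ref{sec:conv} recovers the lower bound of \cite{Mon23} for convolutional denoisers. Appendix~\ref{app:ou} gives the translation to reverse diffusions.

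\section{Literature overview}\label{sec:lit}

In \cite{Mon23}, Theorem~\ref{thm:main} is quoted from Liptser and Shiryaev \cite[Section 7.4]{LS77}. The arguments known to us fall into the following groups.
\begin{itemize}
\item \emph{Existence.} Part $(a)$ is the innovations theorem of filtering \cite[Theorem 7.12]{LS77}. Its connection with localization appears in \cite{EM22,KP21}. The classical proof, by L\'evy's characterization, takes a few lines, and we reproduce it. Koike \cite{Koi26} proves existence without moment assumptions for the F\"ollmer process, a reparametrization of \eqref{eq:obs}.

\item \emph{Regular drifts.} If $\mu$ has bounded support or is strongly log-concave, then $m$ is Lipschitz in $y$ and uniqueness is immediate. We claim no simplification in these cases. The survey \cite[Remark 1]{STZ25} records them, and cautions that existence and uniqueness need to be checked for other targets.

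\item \emph{Uniqueness in law.} The standard tool for a singular drift is Girsanov's theorem, with a stopping argument in place of Novikov's condition; see \cite[Chapter 7]{LS77} and \cite[Proposition 5.3.10]{KS91}. It gives uniqueness among solutions for which $\int_0^T|m(Y_t;t)|^2\de t<\infty$ almost surely. Uniqueness statements for \eqref{eq:sde} under moment assumptions appear in \cite{GNGD24}, \cite[Section 2.2]{Kel26} and \cite[Remark 3.2]{AXY25}.

\item \emph{Strong solutions.} Recovering $Y$ from $B$ is a case of the innovations problem, solved for independent signals of finite energy by Allinger and Mitter \cite{AM81}, following work of Clark; see also \cite{HL08}. This is a separate theorem of nonlinear filtering.
\end{itemize}

Our simplification concerns the last two items. We replace the change of measure by a second use of $(a)$, and we replace the solution of the innovations problem by Lemma~\ref{lem:two}. The proof uses no stochastic integral and no density on path space. Its only input from stochastic calculus is L\'evy's characterization, and Remark~\ref{rem:levy} removes that too.

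Several ingredients are borrowed. Treating a posterior as a new prior is routine in sequential analysis; see \cite{EKV19} for the present model. Combining a bound $|b(y)-b(y')|\le(g(y)+g(y'))|y-y'|$ with known marginals is the strategy of \cite{CDL08,CJ18}, where $g$ is a maximal function. Lemma~\ref{lem:two} is proved in the manner of weighted Pinsker inequalities \cite{BV05}. The conditionally independent copies at the end of Section~\ref{sec:path} are due to Yamada and Watanabe \cite{YW71}.

\section{Proof of the theorem}\label{sec:proof}

\subsection{Existence}\label{sec:exist}

We use L\'evy's characterization \cite[Theorem 3.3.16]{KS91}: a continuous martingale in $\R^n$ that starts at zero and has quadratic covariation $tI_n$ is a standard Brownian motion in the same filtration.

Let $Y$ be given by \eqref{eq:obs}, and put $\cF_t:=\sigma(Y_s:s\le t)$ and $m_t:=m(Y_t;t)$. The bridge $Y_s-(s/t)Y_t=W_s-(s/t)W_t$, $s\le t$, is independent of $(x,Y_t)$. Hence the law of $x$ given $\cF_t$ is $\mu_{Y_t,t}$. In particular $m_t=\E[x|\cF_t]$ and $\E|m_t|\le\E|x|$. So $B$ is well defined and adapted, and
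\begin{align}\label{eq:innov}
B_t=W_t+\int_0^t(x-m_u)\,\de u\,.
\end{align}
After time $s$, the increments of both terms have mean zero given $\cF_s$, so $B$ is a continuous martingale. The integral has finite variation, so $B$ has the quadratic covariation of $W$. This proves $(a)$.\qed

\subsection{Uniqueness in law}\label{sec:law}

Let $(Y,B)$ be any solution. For $\varepsilon>0$, put $Y^\varepsilon_t:=Y_{\varepsilon+t}-Y_\varepsilon$.

\paragraph{Restart.} Conditionally on $Y_\varepsilon=y$, the path $z=Y^\varepsilon$ satisfies
\begin{align}\label{eq:restart}
z_t=\int_0^tm(y+z_s;\varepsilon+s)\,\de s+b_t\,,
\end{align}
where $b_t=B_{\varepsilon+t}-B_\varepsilon$ is a Brownian motion. The measure $\mu_{y,\varepsilon}$ has all moments, and \eqref{eq:tilt} gives $(\mu_{y,\varepsilon})_{z,s}=\mu_{y+z,\varepsilon+s}$. By $(a)$, the observation process with prior $\mu_{y,\varepsilon}$ therefore also satisfies \eqref{eq:restart} for some Brownian motion $b$.

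The drift in \eqref{eq:restart} is smooth up to and including $s=0$. By Gr\"onwall's lemma, the path $b$ determines the path $z$, and does so continuously. The two processes thus have the same law, namely $\sP_{\mu_{y,\varepsilon}}$. Since $\sP_\nu=\int\sP_{\delta_x}\,\nu(\de x)$ is linear in $\nu$, averaging over $y$ gives
\begin{align}\label{eq:mix}
Y^\varepsilon\sim\sP_{\nu_\varepsilon}\,,\qquad\nu_\varepsilon:=\E\,\mu_{Y_\varepsilon,\varepsilon}\,.
\end{align}

\paragraph{Read the slope.} By \eqref{eq:mix}, the limit $\lim_{t\to\infty}Y^\varepsilon_t/t=\lim_{t\to\infty}Y_t/t$ exists almost surely and has law $\nu_\varepsilon$. Hence $\nu_\varepsilon=\nu$ does not depend on $\varepsilon$. As $\varepsilon\downarrow0$ we have $Y^\varepsilon_t\to Y_t$ for every $t$, so $Y\sim\sP_\nu$.

\paragraph{Identify the prior.} Let $A$ be a bounded Borel set, and let $\varepsilon\downarrow0$ along a sequence. Since $Y_\varepsilon\to0$, the weight $e^{\ip{Y_\varepsilon}{x}-\varepsilon|x|^2/2}$ tends to $1$, uniformly on bounded sets. Its $\mu$-integral over $A$ thus tends to $\mu(A)$, while $\liminf Z(Y_\varepsilon,\varepsilon)\ge1$ by Fatou's lemma. The variables $\mu_{Y_\varepsilon,\varepsilon}(A)$ are at most $1$, so Fatou's lemma also gives
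\begin{align*}
\nu(A)=\lim_{\varepsilon}\E\,\mu_{Y_\varepsilon,\varepsilon}(A)\le\E\limsup_{\varepsilon}\mu_{Y_\varepsilon,\varepsilon}(A)\le\mu(A)\,.
\end{align*}
Therefore $\nu\le\mu$. Both are probability measures, so $\nu=\mu$. This proves $(b)$.\qed

\subsection{Pathwise uniqueness}\label{sec:path}

The increment of the drift between two points is controlled by the posteriors at those two points alone.

\begin{lemma}\label{lem:two}
For every $\mu$, every $t>0$ and all $y,y'\in\R^n$,
\begin{align*}
|m(y;t)-m(y';t)|\le\big(q(y;t)+q(y';t)\big)\,|y-y'|\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $p,p'$ be the $\mu$-densities of $\mu_{y,t},\mu_{y',t}$, and write $m,m',q,q'$ for the corresponding moments. Cauchy--Schwarz and the inequality $|p-p'|\le(p+p')|\log(p/p')|$ give
\begin{align*}
|m-m'|^2\le(q+q')\int\frac{(p-p')^2}{p+p'}\,\de\mu\le(q+q')\int(p-p')\log\frac{p}{p'}\,\de\mu\,.
\end{align*}
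Since $\log(p/p')=\ip{y-y'}{x}+\text{const}$, the last integral equals $\ip{y-y'}{m-m'}\le|y-y'|\,|m-m'|$.
\end{proof}

Let $(Y,B)$ and $(Y',B)$ be solutions. The noise cancels in $Y-Y'$, so Lemma~\ref{lem:two} and Gr\"onwall's lemma yield, for $0<\varepsilon<T$,
\begin{align}\label{eq:gron}
|Y_T-Y'_T|\le|Y_\varepsilon-Y'_\varepsilon|\,\exp\Big\{\int_\varepsilon^T\big(q(Y_t;t)+q(Y'_t;t)\big)\,\de t\Big\}\,.
\end{align}
By $(b)$ and the tower property, $\E\,q(Y_t;t)=\E\,q(Y'_t;t)=\int|x|^2\mu(\de x)$. The integral in \eqref{eq:gron} is therefore almost surely bounded as $\varepsilon\downarrow0$, and $Y_T=Y'_T$. By continuity, $Y=Y'$ almost surely.

This argument used only the separate laws of $(Y,B)$ and $(Y',B)$ on $[0,T]$. It therefore applies to two copies of $(Y_t)_{t\le T}$ drawn independently from its conditional law given $(B_t)_{t\le T}$. The copies coincide, so this conditional law is a point mass. This proves $(c)$, and Theorem~\ref{thm:main}.\qed

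\begin{remark}[Doing without L\'evy's characterization]\label{rem:levy}
In Section~\ref{sec:exist}, fix $\xi\in\R^n$ and $A\in\cF_s$, and set $\varphi(t):=\E[\one_Ae^{i\ip{\xi}{B_t-B_s}}]$ for $t\ge s$. Write $\ip{\xi}{B_{t+\delta}-B_t}=G+R$ according to the two terms of \eqref{eq:innov}. Then $G\sim\normal(0,\delta|\xi|^2)$ is independent of $\cF_t$, while $\E[R|\cF_t]=0$ and $\E R^2\le\delta^2|\xi|^2\E|x|^2$. Since $|e^{i(G+R)}-e^{iG}-iR|\le R^2+|GR|$, we have, uniformly in $t$,
\begin{align*}
\varphi(t+\delta)=e^{-\delta|\xi|^2/2}\varphi(t)+O(\delta^{3/2})\,.
\end{align*}
Iterating with $\delta=(t-s)/k$ and letting $k\to\infty$ gives $\varphi(t)=e^{-(t-s)|\xi|^2/2}\,\mathbb{P}(A)$. Thus $B_t-B_s$ has law $\normal(0,(t-s)I_n)$ and is independent of $\cF_s$.
\end{remark}

\section{The role of moments: Arbitrary targets}\label{sec:moments}

\begin{theorem}\label{thm:all}
All the conclusions of Theorem~\ref{thm:main} hold for every probability measure $\mu$ on $\R^n$.
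\end{theorem}
\begin{proof}
For $(a)$, the law of $x$ given $\cF_u$ is still $\mu_{Y_u,u}$, so
\begin{align*}
x-m_u=\frac{\E[W_u|\cF_u]-W_u}{u}\,.
\end{align*}
This variable has mean zero given $\cF_u$, and $\E|x-m_u|\le\sqrt{n/u}$ is integrable at $u=0$. These are the only properties needed in \eqref{eq:innov}. The proof of $(b)$ used no moment of $\mu$.

For $(c)$, the exponent in \eqref{eq:gron} may now diverge. As in Nagumo's criterion for ordinary differential equations, it suffices that it diverge slowly. We claim that, under $\sP_\mu$,
\begin{align}\label{eq:slow}
\frac{1}{\log(1/\varepsilon)}\int_\varepsilon^Tq(Y_t;t)\,\de t\longrightarrow0\qquad\text{in probability as }\varepsilon\downarrow0\,.
\end{align}
Realize $Y$ as in \eqref{eq:obs}. Then $q(Y_t;t)\le2|x|^2+2v_t$, where $v_t:=\int|z-x|^2\mu_{Y_t,t}(\de z)$. Given $(x,Y)$, draw $x'\sim\mu_{Y_t,t}$. We have $\E v_t=\E|x'-x|^2$, and $(x',Y_t)$ has the same law as $(x,Y_t)$. Hence
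\begin{align*}
\sqrt t\,(x'-x)=\frac{Y_t-tx}{\sqrt t}-\frac{Y_t-tx'}{\sqrt t}
\end{align*}
is a difference of two standard Gaussian vectors, and is bounded in $L^4$ uniformly in $t$. It tends to zero in probability as $t\downarrow0$, because $x$ and $x'$ both have law $\mu$. So $t\,\E v_t$ is bounded and tends to zero. This gives $\E\int_\varepsilon^Tv_t\,\de t=o(\log(1/\varepsilon))$, and \eqref{eq:slow} follows.

By $(b)$ and \eqref{eq:slow}, the exponential in \eqref{eq:gron} is at most $\varepsilon^{-1/4}$ with probability tending to one. By $(b)$ again, $Y_\varepsilon/\sqrt\varepsilon$ and $Y'_\varepsilon/\sqrt\varepsilon$ converge in law, so $|Y_\varepsilon-Y'_\varepsilon|\le\varepsilon^{1/3}$ with probability tending to one. Therefore $Y_T=Y'_T$ almost surely. The rest of Section~\ref{sec:path} is unchanged.
\end{proof}

\section{The role of the window: Convolutional denoisers}\label{sec:conv}

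The lower bound of \cite[Proposition 7.1]{Mon23} is obtained there from the Fourier spectrum of the generated covariance. We keep its idea of testing along the constant vector. The spectral computation can be skipped, because in that direction the sampler is an exact localization process for the wrong prior.

Fix $\alpha>0$ and an odd window size $w\le n$. Let $\Sigma_n:=I_n+\alpha\one\one^{\sf T}$ and $\mu_n:=\normal(0,\Sigma_n)$. For $x\sim\mu_n$, let $A_t$ minimize $\E|x-A(tx+W_t)|^2$ over symmetric circulant matrices $A$ supported on the $w$ central cyclic diagonals. Run $\de Y_t=A_tY_t\,\de t+\de B_t$ from zero, and let $\mu_n^{\rm gen}$ be the limiting law of the output $A_tY_t$ as $t\to\infty$.

\begin{proposition}[\cite{Mon23}]
If $w\le n/8$ and $n\alpha\ge4$, then the Wasserstein distance satisfies $\mathsf{W}_2(\mu_n,\mu_n^{\rm gen})\ge\frac12\sqrt{n\alpha}$. For fixed $w$ and $\alpha$, we have $\|\mu_n-\mu_n^{\rm gen}\|_{\rm TV}\to1$ as $n\to\infty$.
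\end{proposition}
\begin{proof}
The best linear estimate of a coordinate from the window centered on it is given by the middle row of $(I_w+t\Sigma_w)^{-1}\Sigma_w$. This row is invariant under reflection, so its cyclic shifts form $A_t$. In particular $A_t=(1+t)^{-1}I_n+E_t$ with $\|E_t\|=O((1+t)^{-2})$. The process $V_t:=Y_t/(1+t)$ satisfies $\de V_t=E_tV_t\,\de t+\de B_t/(1+t)$. It converges almost surely by Gr\"onwall's lemma, so $\mu_n^{\rm gen}$ is well defined.

Put $\lambda:=1+w\alpha$ and $e:=\one/\sqrt n$. Since $\Sigma_w\one=\lambda\one$, we have $A_te=\lambda e/(1+\lambda t)$. Hence $U_t:=\ip{e}{Y_t}$ has drift $\lambda U_t/(1+\lambda t)=\ip{e}{A_tY_t}$, and so solves \eqref{eq:sde} for the prior $\normal(0,\lambda)$. By Theorem~\ref{thm:main}, the projection of $\mu_n^{\rm gen}$ on $e$ is $\normal(0,\lambda)$. The projection of $\mu_n$ is $\normal(0,1+n\alpha)$.

Projecting increases neither distance. The ratio of the two variances diverges with $n$, which gives the total variation claim. With $u:=n\alpha\ge4$ and $w\le n/8$,
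\begin{align*}
\mathsf{W}_2(\mu_n,\mu_n^{\rm gen})\ge\sqrt{1+u}-\sqrt{1+u/8}\ge\big(\sqrt{5/4}-\sqrt{3/8}\big)\sqrt u\ge\tfrac12\sqrt u\,.
\end{align*}
The middle step holds because $\sqrt{1+1/u}-\sqrt{1/8+1/u}$ increases with $u$.
\end{proof}

\begin{remark}[The companion statement]
We do not reprove \cite[Proposition 7.2]{Mon23}, because the estimator printed there does not converge. Its $i$-th drift is $(Y_{i,t}+tM_t)/(1+t)$, where $M_t$ tends almost surely to a variable $M_\infty\sim\normal(0,\alpha)$. Then
\begin{align*}
\de\Big(\frac{Y_{i,t}}{1+t}\Big)=\frac{tM_t}{(1+t)^2}\,\de t+\frac{\de B_{i,t}}{1+t}\,,
\end{align*}
and the output grows like $M_\infty\log t$. This has no bearing on Theorem~\ref{thm:main}.
\end{remark}

\appendix

\section{Reverse diffusions: The change of variables}\label{app:ou}

For completeness, we derive from Theorem~\ref{thm:main} the equivalence with denoising diffusions observed in \cite{Mon23}. Let $(Y,B)$ be any solution of \eqref{eq:sde}. For $t>0$, put $c_t:=\sqrt{t(1+t)}$ and $\overline Y_t:=Y_t/c_t$. The product rule gives
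\begin{align}\label{eq:rev}
\de\overline Y_t=\Big(-\frac{1+2t}{2t(1+t)}\,\overline Y_t+\frac{m(c_t\overline Y_t;t)}{c_t}\Big)\de t+\frac{\de B_t}{c_t}\,.
\end{align}
This is the reverse diffusion equation, in the form given in \cite[Theorem 3]{STZ25}. (The linear coefficient is misprinted in \cite{Mon23}.)

By $(b)$, we can write $Y_t=tx+W_t$, where $x\sim\mu$ is the slope and $W$ is an independent Brownian motion. The process $\widetilde W_u:=uW_{1/u}$ is again a Brownian motion. Substituting $t=1/(e^{2s}-1)$, we get
\begin{align*}
\overline Y_{1/(e^{2s}-1)}=e^{-s}\big(x+\widetilde W_{e^{2s}-1}\big)\,,\qquad s>0\,.
\end{align*}
The right-hand side is the Ornstein--Uhlenbeck process with generator $\Delta-\ip{z}{\nabla}$ and initial law $\mu$. So the solution $\overline Y$ of \eqref{eq:rev} is this noising process run backward. By Theorem~\ref{thm:all}, this holds for every target $\mu$.

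\end{document}
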